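\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ZB}{\mathcal{Z}_{\rm B}}
\newcommand{\XB}{\Xi_{\rm B}}
\newcommand{\I}{{\rm I}}
\newcommand{\B}{{\rm B}}
\newcommand{\Sec}{{\rm S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bi}{\bar{\imath}}
\newcommand{\bj}{\bar{\jmath}}

\begin{document}

\title{Spectral Bounds for the Ising Ferromagnet\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saade, Krzakala and Zdeborov\'a bounded the partition function of the Ising ferromagnet on a given graph by a determinant of the non-backtracking operator, provided that this operator has spectral radius less than one. We remove this high temperature assumption. For any finite graph, positive couplings and non-negative fields, we bound the ratio of the partition function to its Bethe approximation in terms of a non-backtracking operator reweighted by the belief propagation messages, whose spectral radius never exceeds one. Our bound coincides with theirs in their region, and holds outside of it with a larger power of the determinant. As a consequence, on every connected cubic graph with a uniform coupling, the error of the Bethe free energy is at most a constant times the error of McKay's estimate for the logarithm of the number of spanning trees, plus a constant, uniformly in the temperature and the fields.
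\end{abstract}

\section{Introduction}

Much of inference and learning in graphical models comes down to estimating a normalizing constant. The basic example is the partition function of the Ising model on a finite simple graph $G=(V,E)$ with $n$ vertices,
\begin{equation}\label{Ising}
\Z=\sum_{s\in\{\pm1\}^V}\exp\Big[\sum_{(uv)\in E}J_{uv}s_us_v+\sum_{v\in V}h_vs_v\Big].
\end{equation}
We consider the ferromagnetic case $J_{uv}>0$, $h_v\ge0$. There $\Z$ can be approximated by a randomized algorithm \cite{JS}. Our subject is deterministic bounds in closed form.

From below, Ruozzi \cite{Ruozzi} proved that $\Z\ge\ZB$, where $\ZB$ is the Bethe approximation, and Koehler \cite{Koehler} proved that belief propagation computes $\ZB$. Both results hold at all temperatures. From above, Saade, Krzakala and Zdeborov\'a \cite[Theorem 2.1]{SKZ}, building on Fisher \cite{Fisher67}, proved that in vanishing fields
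\begin{equation}\label{SKZ}
\Z\le 2^n\det(\I-\B)^{-1/2}\prod_{(uv)\in E}\cosh J_{uv}\qquad\text{if }\rho(\B)<1 .
\end{equation}
Here $\B$ is the non-backtracking operator with weights $\tanh J_{uv}$, and $\rho$ is the spectral radius. In this region $\ZB=2^n\prod\cosh J_{uv}$, so the determinant bounds the error of the Bethe approximation. The condition $\rho(\B)<1$ excludes the Bethe critical point and all lower temperatures.

The upper bounds known at all temperatures are of a different kind. They include convex relaxations \cite{WJW}, the inequality $\Z\le2^{k}\ZB$ when deleting $k$ vertices leaves a forest \cite{WJ}, and bounds on the error of the mean-field free energy, such as $O(\sqrt n\,\|J\|_F)$ \cite{JKM,Augeri}. On cubic graphs with a fixed coupling, the last two determine $\log\Z$ only to within order $n$. Dembo and Montanari \cite{DM} showed that the Bethe error is $o(n)$ along locally tree-like sequences of graphs. The determinant of belief propagation linearized at a fixed point has been studied as a correction to $\ZB$ \cite{WF,Mori}, but no power of it bounds the error (section \ref{sec:BP}). For the analogous question on permanents, see \cite{DJ}.

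In this work we show that a non-backtracking determinant controls $\Z/\ZB$ at every temperature. The operator that appears is a secant of the belief propagation map, where the usual correction uses the tangent. This choice is suggested by the quadratic bound on $\log\cosh$ of Jaakkola and Jordan \cite{JJ}.

Like \cite{Fisher67,SKZ}, we start from the expansion of $\Z$ over even subgraphs. Their sum over walks diverges at low temperature because it ignores that the cycles of an even subgraph exclude one another. We keep part of this exclusion: the more often the edges at a vertex are occupied, the smaller the weight of a walk through it. To use this, one needs lower bounds on the occupation probabilities. We obtain them from a maximum principle, by maximizing the difference between the true free energy and a trial function over all weaker couplings.

\subsection{Notations and definitions}\label{sec:not}

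Write $b_{uv}=\tanh J_{uv}$, $b_v=\tanh h_v$ and $x\oplus x'=(x+x')/(1+xx')$. The belief propagation equations are
\[
y_{v\to u}=b_v\oplus\bigoplus_{u'\in\partial v\setminus u}x_{u'\to v},\qquad x_{v\to u}=b_{uv}\,y_{v\to u}.
\]
We always use their largest solution, the decreasing limit of the iteration started from $y=1$. The estimated magnetizations are $m_v=b_v\oplus\bigoplus_{u\in\partial v}x_{u\to v}$. Let $\Z_0=2^n\prod\cosh J_{uv}\prod\cosh h_v$, and write $\Z=\Z_0\,\Xi$ and $\ZB=\Z_0\,\XB$, where
\begin{equation}\label{Bethe}
\XB=\frac{\prod_vN_v}{\prod_{(uv)}(1+x_{u\to v}y_{v\to u})},\qquad
N_v=\frac12\sum_{s=\pm1}(1+sb_v)\prod_{u\in\partial v}(1+sx_{u\to v}).
\end{equation}
By \cite{Koehler}, this fixed point attains the global maximum of the Bethe functional, and the maximum is $\log\ZB$.

\paragraph{Trivalent form.} We split the vertices, as in \cite{Fisher66}. Give each vertex $v$ one \emph{edge leg} per incident edge, and one \emph{field leg} of weight $b_v$. If it has fewer than three legs, add field legs of weight $0$. If it has more, replace it by any tree of three-legged vertices joined by new edges of weight $1$. The vertices of the resulting graph are called \emph{nodes}. From now on, sums over edges include the new ones.

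The three legs of a node are denoted $i,j,k$, in any order. An edge is a pair $e=\{i,\bi\}$ of edge legs, and we write $b_i=b_{\bi}=b_e$, and similarly for other quantities indexed by edges. The messages extend uniquely to the new edges, so that each leg has an incoming message $x_i$ and an outgoing message $y_i$, with
\[
y_i=x_j\oplus x_k,\qquad x_i=b_iy_{\bi}\ \text{ on edge legs},\qquad x_f=b_f\ \text{ on field legs}.
\]
Put $w_i=x_jx_k$. The factor of a node in \eqref{Bethe} is
\begin{equation}\label{Nv}
N=1+w_i+w_j+w_k=(1+w_i)(1+x_iy_i),
\end{equation}
and the factor of an edge is $1+x_iy_i=1+x_{\bi}y_{\bi}$. Splitting a vertex in two multiplies the numerator and the denominator of \eqref{Bethe} by the factor of the new edge, so $\XB$ is unchanged.

\paragraph{The secant operator.} Choose a damping factor $z_e\in[0,1]$ for every edge. Identify an edge leg with the directed edge that leaves its node through it. The \emph{secant non-backtracking operator} $\Sec_z$ has entries
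\begin{equation}\label{S}
(\Sec_z)_{i,\bj}=\frac{z_jb_j}{1+w_i}\qquad\text{if $i\ne j$ are edge legs of the same node,}
\end{equation}
and $0$ otherwise. We call $z$ \emph{admissible} if $\rho(\Sec_z)<1$, and then set
\[
M_z=-\frac12\log\det(\I-\Sec_z)\ge0 .
\]
Finally, let $\Delta=\frac12\sum_ib_iw_i$, summed over edge legs, and let $\varrho$ be the largest ratio $x_i/x_j$ of two messages entering a node that has three edge legs. We set $\varrho=1$ if there is no such node, and $\varrho=\infty$ if one of these messages vanishes.

\subsection{Assumptions}

We assume only that $J_{uv}>0$ and $h_v\ge0$. Admissibility does not restrict the model.

\begin{proposition}\label{prop:adm}
One always has $\rho(\Sec_1)\le1$, so every $z$ with $\max_ez_e<1$ is admissible. If $G$ is connected and some field is positive, then $z\equiv1$ is admissible.
\end{proposition}

\subsection{Algorithm}

Given the fixed point, our main bound requires one sparse determinant, of a size linear in that of $G$.

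\begin{algorithm}[H]
\caption{Bounds on the log partition function at any temperature}
\begin{algorithmic}[1]
\Require Graph $G$, couplings $J$, fields $h$, admissible damping $z$
\Ensure Lower and upper bounds on $\log\Z$
\State Find the largest belief propagation fixed point, and compute $\ZB$ from \eqref{Bethe}
\State Split the vertices, build $\Sec_z$ from \eqref{S}, and compute $M_z$, $\Delta$ and $\varrho$
\State Output $\log\ZB$, and $\log\ZB$ plus the right-hand side of \eqref{main}
\end{algorithmic}
\end{algorithm}

\section{Main results}

This section contains the statements. The proofs are in section \ref{sec:proofs}.

\subsection{Bounds on the partition function}

\begin{theorem}\label{th:main}
For every ferromagnetic model \eqref{Ising} and every admissible $z$,
\begin{equation}\label{main}
\log\frac{\Z}{\ZB}\le\min\big\{M_z+\Delta,\ 3^9\varrho^2M_z\big\}+\sum_e(1-z_e)b_e ,
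\end{equation}
where the second term of the minimum is omitted if $\varrho=\infty$. In particular, if $G$ is connected, some field is positive and $\varrho<\infty$, then
\[
\ZB\le\Z\le\ZB\,\det(\I-\Sec_1)^{-10^4\varrho^2}.
\]
\end{theorem}

The lower bound is that of \cite{Ruozzi}. If $h=0$ and $\rho(\B)<1$, the messages vanish, since $y\le\B y$. Then $\Delta=0$ and $\det(\I-\Sec_1)=\det(\I-\B)$, because splitting preserves closed non-backtracking walks. So in this case \eqref{main} with $z\equiv1$ is exactly \eqref{SKZ}.

The first term of the minimum is a short deduction from \eqref{SKZ}. It is weak at low temperature, where $\Delta$ is typically extensive even if there are no short cycles. The substance of the theorem is the second term, which involves closed walks only.

The ratio $\varrho$ is at most the largest $m_v/x_{u\to v}$ over vertices $v$ of degree at least three. So $\varrho\le d$ on a $d$-regular graph in zero field with a uniform coupling and $(d-1)\tanh J>1$, however close to the threshold. On any graph in positive fields, $\varrho\le1/(\tanh J_{\min}\tanh h_{\min})$. The dependence on $\varrho$ can be removed by also counting the walks that return to an edge in the opposite direction.

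\begin{theorem}\label{th:univ}
For every ferromagnetic model \eqref{Ising} and every admissible $z$, with $\Gamma=(\I-\Sec_z)^{-1}$,
\[
\log\frac{\Z}{\ZB}\le3^8\Big(M_z+\sum_{e=\{i,\bi\}}\sqrt{\Gamma_{i,\bi}\,\Gamma_{\bi,i}}\Big)+\sum_e(1-z_e)b_e .
\]
\end{theorem}

On a tree with $z\equiv1$, both sides vanish. On a single cycle in zero field, with $\pi=\prod b_e$, we have $\log(\Z/\ZB)=\log(1+\pi)$ and $M_1=-\log(1-\pi)$. So the linear dependence on $M_z$ cannot be improved, and its coefficient must be at least $1$. Our constants are far from that value, and too large for most numerical purposes. We do not know whether $3^9\varrho^2$ can be replaced by $1$, or even by an absolute constant.

\subsection{Bound on cubic graphs}

On a cubic graph with a uniform coupling and no field, the determinant is the same at all temperatures below the threshold. It can be estimated by the number $T(G)$ of spanning trees.

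\begin{corollary}\label{cor}
Let $G$ be a connected $3$-regular graph on $n$ vertices. For every uniform coupling $J>0$ and all fields $h_v\ge0$,
\[
0\le\log\frac{\Z}{\ZB}\le\frac32+10^4\log\frac{4\,(4/\sqrt3)^n}{T(G)} .
\]
\end{corollary}

The constant $4/\sqrt3$ is McKay's growth rate for the number of spanning trees of cubic graphs with few short cycles \cite{McKay}. If $T(G)\ge n^{-O(1)}(4/\sqrt3)^n$, the corollary determines $\log\Z$ to within $O(\log n)$, simultaneously for all temperatures and all non-negative fields, uniform or not. This condition can be checked on a given graph with one determinant, and random cubic graphs satisfy it with high probability \cite{GKW}.

\subsection{Relation to linearized belief propagation}\label{sec:BP}

The operator $\Sec_1$ comes from the update $y_i=(x_j+x_k)/(1+w_i)$ by freezing the denominator. Differentiating the update gives the smaller entries $b_j(1-x_k^2)/(1+w_i)^2$, which are those of \cite{WF,Mori} and of susceptibility propagation. The two operators agree when the messages vanish.

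The theorems are false for the derivative, whatever the constants. Take the complete graph on four vertices with a uniform field $h>0$, and let $J\to\infty$. The messages on the edges tend to $1$, so $\varrho\to1$, and the derivative weight of every passage through a node with three edge legs tends to $0$. But $\Z/\ZB\to1+e^{-8h}$. The derivative misses the reversed phase.

\section{Proofs}\label{sec:proofs}

\subsection{High temperature expansion}

Consider the trivalent graph with any weights $b\in[0,1]$ on its edges and field legs. Brackets denote averages for the spin weight $\prod_{e=(uv)}(1+b_es_us_v)\prod_f(1+b_fs_{v(f)})$, where $v(f)$ is the node of $f$. We use Griffiths' inequalities \cite{Griffiths,KS}, which extend to weights equal to $1$ by continuity: averages of products of spins are non-negative and non-decreasing in every weight, and $\langle s_us_v\rangle\ge\langle s_u\rangle\langle s_v\rangle$.

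Expanding the product and averaging over the spins gives
\[
\Xi(b)=\sum_H\prod_{e\in H}b_e ,
\]
where $H$ ranges over the sets of edges and field legs that use zero or two legs at each node. For the weights of section \ref{sec:not}, this is $\Z/\Z_0$, because parity determines which new edges belong to $H$.

Let $\nu$ be the corresponding probability measure on the sets $H$. Let $p_i$ be the probability that leg $i$ is used, and $q=(p_i+p_j+p_k)/2$ the probability that its node is used. For an edge $e=(uv)$ and a field leg $f$,
\begin{equation}\label{odds}
\frac{p_e}{1-p_e}=b_e\langle s_us_v\rangle_{b_e=0},\qquad\frac{p_f}{1-p_f}=b_f\langle s_{v(f)}\rangle_{b_f=0},\qquad 0\le\frac{\partial\log\Xi}{\partial b_e}\le1 .
\end{equation}
For two legs of a node, define
\begin{equation}\label{sigma}
\sigma_{ij}=\frac{1-q}{\sqrt{(1-p_i)(1-p_j)}}\le1 .
\end{equation}

A \emph{route} $\gamma$ from $i_1$ to $j_L$ is a sequence of $L\ge1$ passages $(i_1,j_1),\dots,(i_L,j_L)$, where $i_l\ne j_l$ are legs of one node and $i_{l+1}=\bj_l$. It \emph{crosses} the edges $\{j_l,i_{l+1}\}$ for $l<L$, counted with multiplicity. Its reversal is $\bar\gamma$. Put
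\[
\omega(\gamma)=\prod_l\sigma_{i_lj_l}\prod_{e\text{ crossed}}b_e .
\]
The next lemma is a walk bound in the tradition of \cite{Fisher67,Aizenman,BFS}. What we need from it is that the factors $\sigma_{ij}$ are those of the full graph.

\begin{lemma}\label{lem:route}
Suppose that all weights are less than $1$ and that $\sum_\gamma\omega(\gamma)<\infty$.
\begin{enumerate}
\item[(a)] For every field leg $f$, with $f'$ ranging over field legs,
\[
p_f\le\sum_{f'}\sum_{\gamma:f\to f'}b_f\sqrt{1-p_f}\;\omega(\gamma)\;b_{f'}\sqrt{1-p_{f'}} .
\]
\item[(b)] Suppose that $p_f=0$ for all field legs. Let $e=\{i,\bi\}$, and let $\Omega(\cdot,\cdot)$ be the sum of $\omega$ over the routes between two given legs that do not cross $e$. Then
\[
\frac{p_e}{1-p_e}\le b_e\,\Omega(i,\bi)+b_e^2\sqrt{\Omega(i,i)\,\Omega(\bi,\bi)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set $X=1$. For a leg $i$ of a node $v$, let $\chi_i=\langle s_vX\rangle_{b_i=0}$. Let $s_j,s_k$ be the spins at the far ends of the other two legs, taken equal to $1$ for a field leg. Summing over $s_v$ gives
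\[
\chi_i=\frac{b_j\langle s_jX\rangle'+b_k\langle s_kX\rangle'}{1+b_jb_k\langle s_js_k\rangle'} ,
\]
where the prime means that all three legs of $v$ are deleted. The denominator equals $\nu(i\text{ unused})/\nu(v\text{ unused})=(1-p_i)/(1-q)$. For an edge leg $j$, restoring the legs $i$ and $k$ shows that $\langle s_jX\rangle'\le\chi_{\bj}$. With the convention $\chi_{\bj}=1$ for a field leg $j$, we obtain
\begin{equation}\label{rec}
\chi_i\le\sum_{j\ne i}\sqrt{\frac{1-p_j}{1-p_i}}\;\sigma_{ij}\,b_j\,\chi_{\bj}.
\end{equation}
Iterate this from $i=f$. The square roots telescope. The remainder tends to zero, because $\chi\le1$ and $\omega$ is summable. Then \eqref{odds} gives (a).

(b) Setting all field weights to zero does not change $\nu$. Neither does subdividing $e$ by a new vertex $o$, with weight $b_e$ on the side of $i$ and weight $1$ on the side of $\bi$. Repeat the argument in this model with $X=s_o$. Since $s_oX=1$, the iteration now stops when it leaves a node through $i$ or $\bi$, with a last factor $b_e$ or $1$ respectively. So $\chi_i\le\Omega(i,\bi)+b_e\Omega(i,i)$. Here $\chi_i$ is the correlation of the endpoints of $e$ when $e$ is deleted, so
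\[
\frac{p_e}{1-p_e}\le b_e\Omega(i,\bi)+b_e^2\Omega(i,i).
\]
The same holds with $i$ and $\bi$ exchanged, and $\Omega$ is symmetric. The smaller of $\Omega(i,i)$ and $\Omega(\bi,\bi)$ is at most their geometric mean.
\end{proof}

\subsection{A Markov chain, and proof of Proposition \ref{prop:adm}}

Replace the weight of every field leg by $b_f\oplus\epsilon$. All messages become positive. As $\epsilon\downarrow0$, they decrease to a fixed point that dominates the largest one, and hence equals it. Admissibility is an open condition, and $\Xi$, $\XB$, $M_z$, $\Gamma$ and (when finite) $\varrho$ are continuous. So it suffices to prove Theorem \ref{th:univ}, the second bound in \eqref{main}, and $\rho(\Sec_1)\le1$ when all messages are positive.

For positive messages, define at each node
\begin{equation}\label{chain}
\mu^*_{ij}=\frac{x_ix_j}{N},\quad p_i^*=\mu^*_{ij}+\mu^*_{ik}=\frac{x_iy_i}{1+x_iy_i},\quad P_{ij}=\frac{\mu^*_{ij}}{p^*_i}=\frac{x_j}{x_j+x_k},\quad c_{ij}=\sqrt{P_{ij}P_{ji}} .
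\end{equation}
Then $P_{ij}+P_{ik}=1$ and $p^*_i=p^*_{\bi}\le1/2$.

\begin{proof}[Proof of Proposition \ref{prop:adm}]
For positive messages, $y_i^{-1}(\Sec_1)_{i,\bj}\,y_{\bj}=P_{ij}$. So $\Sec_1$ is similar to a substochastic matrix, which proves the first claim.

For the second claim we do not perturb the fields. Let $\Sec'$ be a non-zero irreducible diagonal block of $\Sec_1$, and let $U$ be the set of endpoints of its directed edges. On this block, the fixed point equations read $y=\Sec'y+r$ with $r\ge0$. Follow a shortest path from a positive field leg to $U$. It enters some $v\in U$ with a positive message, through a field leg or through an edge from outside $U$. Some directed edge of the block leaves $v$, necessarily by another leg, so $r\ne0$. Multiplying by a positive left Perron vector $\phi$ gives $(1-\rho(\Sec'))\,\phi\cdot y=\phi\cdot r>0$.
\end{proof}

Until the end of section \ref{sec:comp}, we assume that all messages are positive, and fix an admissible $z$. For $0\le\zeta\le z$, let $\zeta(\gamma)$ be the product of $\zeta_e$ over the edges crossed by $\gamma$. For arrays such as $P$ and $c$, let $P(\gamma)$ and $c(\gamma)$ be the products over the passages of $\gamma$. Define
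\[
\W(i,j)=\sum_{\gamma:i\to j}\zeta(\gamma)c(\gamma),\qquad \ell_e=\zeta_e\W(i,\bi),\qquad\lambda_e=\zeta_e\sqrt{\W(i,i)\W(\bi,\bi)}\qquad(e=\{i,\bi\}).
\]
Since $c_{ij}=P_{ij}\sqrt{p_i^*/p_j^*}$, the operator $\Sec_\zeta$ is diagonally similar to the matrix with entries $c_{ij}\zeta_j$. The sum of the positive powers of that matrix has $(i,\bj)$ entry $\zeta_j\W(i,j)$. In particular all the sums $\W$ converge. Using $M_\zeta=\sum_{L\ge1}{\rm Tr}\,\Sec_\zeta^L/2L$ and the symmetry of $\W$, we get
\begin{equation}\label{deriv}
\zeta_e\frac{\partial M_\zeta}{\partial\zeta_e}=\ell_e,\qquad\text{and}\qquad\lambda_e=\sqrt{\Gamma_{i,\bi}\Gamma_{\bi,i}}\quad\text{when }\zeta=z.
\end{equation}

\begin{lemma}\label{lem:lolli}
Let $\ell_{\max}=\max_e\ell_e$. Then $\lambda_e\le2\varrho^2\ell_{\max}$ for every edge $e$.
\end{lemma}

\begin{proof}
Let $i$ be an edge leg that maximizes $A=\W(i,i)$, so that $\lambda_e\le A$ for all $e$. Removing the first and last passages of a route gives
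\[
A=\sum_{j',k'}c_{ij'}c_{k'i}\,\zeta_{j'}\zeta_{k'}\,\W(\overline{j'},\overline{k'}),
\]
where $j',k'$ range over the edge legs among $j,k$. The terms with $j'=k'$ sum to at most $(c_{ij}^2+c_{ik}^2)A$. The other two terms occur only if the node has three edge legs. For them, appending the passage $(k,j)$ shows that $c_{jk}\zeta_j\zeta_k\W(\bj,\bar k)\le\ell_{\max}$. From \eqref{chain},
\[
\frac{c_{ij}c_{ik}}{c_{jk}}=\frac{x_i}{x_j+x_k},\qquad
1-c_{ij}^2-c_{ik}^2=P_{ij}P_{jk}+P_{ik}P_{kj}\ge\frac{4x_jx_k}{(x_j+x_k)(2x_i+x_j+x_k)} .
\]
So $A=0$ if the node has a field leg, and otherwise
\[
A\le\frac{x_i(2x_i+x_j+x_k)}{2x_jx_k}\,\ell_{\max}\le2\varrho^2\ell_{\max}.\qedhere
\]
\end{proof}

\subsection{The trial function at a node}

Fix a node. For $\mu=(\mu_{ij},\mu_{ik},\mu_{jk})$, indexed by unordered pairs of legs, let $p_i(\mu)=\mu_{ij}+\mu_{ik}$ and $q(\mu)=\mu_{ij}+\mu_{ik}+\mu_{jk}$. Define $\sigma_{ij}(\mu)$ by \eqref{sigma}. We work on the polytope $\mathcal K$ where $\mu\ge0$ and all $p_i(\mu)\le1/2$. It contains $\mu^*$.

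On $\mathcal K$ we have $q\ge p_i$, so the three partial derivatives of $\sigma_{ij}$ with respect to $(p_i,p_j,p_k)$ are non-positive. Integrating along a segment, for $\mu,\mu'\in\mathcal K$,
\begin{equation}\label{mono}
p_l(\mu)\le p_l(\mu')\ \text{ for all three legs }l\quad\Longrightarrow\quad\sigma_{ij}(\mu')\le\sigma_{ij}(\mu).
\end{equation}

The function
\[
\Lambda(\mu)=-(1-q)\log(1-q)+\frac12\sum_i(1-p_i)\log(1-p_i)
\]
satisfies $\partial\Lambda/\partial\mu_{ij}=\log\sigma_{ij}(\mu)$. It is not concave, and we correct it by terms that vanish on the ray through $\mu^*$. Let
\[
g(t)=(1+\sqrt{18t})^{4/3},\qquad\Theta(t)=\int_0^t\log g,\qquad t_{ij}=\frac{\mu_{ij}}{P_{ij}},\qquad D_i(\mu)=\sum_{j\ne i}P_{ij}\Theta(t_{ij})-\Theta(p_i(\mu)).
\]
Note that $\sum_{j\neq i}P_{ij}t_{ij}=p_i(\mu)$. The computation for $D_i$ below is the usual one for $\Phi$-entropies \cite{LO}.

\begin{lemma}\label{lem:concave}
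The function $\Lambda-\frac12\sum_iD_i$ is concave on $\mathcal K$.
\end{lemma}

\begin{proof}
Take second derivatives in a direction $\delta$ at an interior point. Let $p_{\max}=\max_ip_i(\mu)$, so that $p_{\max}\le\min(q,1/2)$. Then
\[
\Lambda''=\frac12\sum_i\frac{(\delta_{ij}+\delta_{ik})^2}{1-p_i}-\frac{(\delta_{ij}+\delta_{ik}+\delta_{jk})^2}{1-q}
\le\frac{-\sum_i\delta_{ij}\delta_{ik}}{1-p_{\max}}\le2\sum_i(-\delta_{ij}\delta_{ik})_+ .
\]
The function $R(t)=1/\Theta''(t)=\frac32\big(t+\sqrt{t/18}\big)$ is concave and increasing, with $R(1/2)=1$. Hence $\sum_jP_{ij}R(t_{ij})\le R(p_i)\le1$. By the Cauchy--Schwarz inequality,
\[
D_i''=\sum_{j\ne i}\frac{\delta_{ij}^2}{P_{ij}R(t_{ij})}-\frac{(\delta_{ij}+\delta_{ik})^2}{R(p_i)}
\ge\frac{(|\delta_{ij}|+|\delta_{ik}|)^2-(\delta_{ij}+\delta_{ik})^2}{R(p_i)}\ge4(-\delta_{ij}\delta_{ik})_+ .\qedhere
\]
\end{proof}

Give each leg a variable $a_i\in[0,a_i^*]$, where $a_i^*=\sqrt{x_i/y_i}$. With the convention $0\log0=0$, define
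\begin{equation}\label{Psi}
\Psi(a)=\max_{\mu\in\mathcal K}\Big[\sum_{\{i,j\}}\mu_{ij}\log\frac{a_ia_j}{c_{ij}}+\Lambda(\mu)-\frac12\sum_iD_i(\mu)\Big].
\end{equation}
Taking $\mu=0$ shows that $\Psi\ge0$. The bracket, with values in $[-\infty,\infty)$, is continuous in $a$ and jointly upper semicontinuous, so $\Psi$ is continuous. Its derivative with respect to $\mu_{ij}$ is
\begin{equation}\label{grad}
\log\frac{a_ia_j\sigma_{ij}(\mu)}{\sqrt{\hat P_{ij}\hat P_{ji}}},\qquad\text{where}\quad\hat P_{ij}=P_{ij}\,\frac{g(t_{ij})}{g(p_i(\mu))} .
\end{equation}
We have $a_i^*=x_i\sqrt{(1-p_i^*)/p_i^*}$ and $1-q(\mu^*)=1/N$. Therefore
\begin{equation}\label{star}
a_i^*a_j^*\sigma_{ij}(\mu^*)=c_{ij},\qquad\sigma_{ij}(\mu^*)^{-2}=(1+w_i)(1+w_j)\le4 .
\end{equation}
At $\mu^*$ we also have $t_{ij}=p_i^*$, so $D_i=0$ and $\hat P=P$. Thus $\mu^*$ is a stationary point for $a=a^*$, and Lemma \ref{lem:concave} gives
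\begin{equation}\label{top}
\Psi(a^*)=\Lambda(\mu^*)-\sum_{\{i,j\}}\mu^*_{ij}\log\sigma_{ij}(\mu^*)=\log N-\frac12\sum_i\log(1+x_iy_i).
\end{equation}

The terms $D_i$ have changed the chain $P$ into $\hat P$. The next lemma shows that the change is mild when the occupation probabilities are small. Let $K=3^8$.

\begin{lemma}\label{lem:tilt}
For $0<\bar p<1/2$ there is $\eta\in(0,2/3]$, depending only on $\bar p$, such that
\begin{equation}\label{eta}
(2/\bar p)^\eta\le K^{1-\eta}
\end{equation}
and the following holds. If $\mu$ is a maximizer in \eqref{Psi} with all $p_i(\mu)\le\bar p$, then
\[
a_ia_j\sigma_{ij}(\mu)\le\sqrt{\hat P_{ij}\hat P_{ji}}\qquad\text{and}\qquad\hat P_{ij}=P_{ij}^{1-\eta}Q_{ij}^\eta,\quad\text{with }Q\ge0,\ Q_{ij}+Q_{ik}\le1 .
\]
In particular $\hat P_{ij}+\hat P_{ik}\le1$.
\end{lemma}

\begin{proof}
The constraints $p_i(\mu)\le1/2$ are inactive. So \eqref{grad} is non-positive, and it vanishes if $\mu_{ij}>0$. This proves the first inequality.

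Let $\kappa=\max\{2,\,1+\log_{81}(2/\bar p)\}$ and $\eta=4/(3\kappa)$. Then
\[
(2/\bar p)^\eta\le81^{(\kappa-1)\eta}=81^{4/3-\eta}\le81^{2-2\eta},
\]
which is \eqref{eta}. Put $\varphi(t)=g(t)^{1/\eta}=(1+\sqrt{18t})^\kappa$ and $Q_{ij}=P_{ij}\varphi(t_{ij})/\varphi(p_i(\mu))$. It remains to prove that
\begin{equation}\label{Jensen}
\sum_{j\ne i}P_{ij}\varphi(t_{ij})\le\varphi(p_i(\mu)).
\end{equation}
This is clear if $p_i(\mu)=0$. If $\kappa=2$, then $\varphi$ is concave and \eqref{Jensen} is Jensen's inequality.

Otherwise $\bar p<2/81$, so $\sqrt{18\bar p}<2/3$. If $\mu_{ij}>0$, the vanishing of \eqref{grad} and \eqref{star} give
\[
\frac{g(t_{ij})g(t_{ji})}{g(p_i(\mu))g(p_j(\mu))}=\Big(\frac{a_ia_j\sigma_{ij}(\mu)}{c_{ij}}\Big)^2\le\Big(\frac{a^*_ia^*_j}{c_{ij}}\Big)^2\le4 .
\]
Since $g\ge1$, it follows that $1+\sqrt{18t_{ij}}\le4^{3/4}(5/3)^2<9$. This is also true if $\mu_{ij}=0$.

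In the variable $r=\sqrt{18t}$ we have $\varphi'(t)=9\kappa\,\psi(r)$, where $\psi(r)=(1+r)^{\kappa-1}/r$ first decreases and then increases. At $r_0=\sqrt{18p_i(\mu)}<8$,
\[
\psi(r_0)\ge\frac1{\sqrt{18\bar p}}=\frac{9^{\kappa-1}}6>\psi(8).
\]
Hence $\psi\ge\psi(r_0)$ on $(0,r_0]$, and $\psi\le\psi(r_0)$ on $[r_0,8]$. So on the range $r\le8$, the function $\varphi$ lies below its tangent at $p_i(\mu)$. Averaging over $j$ gives \eqref{Jensen}. The last claim follows from H\"older's inequality.
\end{proof}

\subsection{The maximum principle}\label{sec:comp}

For a function $\mathcal M$ of $\zeta\in\prod_e[0,z_e]$, let $\partial_e\mathcal M$ be the lower limit, as $\epsilon\downarrow0$, of $\epsilon^{-1}$ times the decrease of $\mathcal M$ when $\zeta_e$ is replaced by $(1-\epsilon)\zeta_e$.

\begin{proposition}\label{prop:comp}
Let $\mathcal M\ge0$ be continuous, and suppose that for every $\zeta$
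\begin{equation}\label{margin}
\max_e\partial_e\mathcal M\ge K\max_e(\ell_e+\lambda_e).
\end{equation}
Then $\log(\Z/\ZB)\le\mathcal M(z)+\sum_e(1-z_e)b_e$.
\end{proposition}

\begin{proof}
Besides the variables $a_i\in[0,a_i^*]$ and $\zeta_e\in[0,z_e]$, give each field leg a variable $\zeta_f\in[0,\sqrt{x_fy_f}]$. Fix $\theta\in(0,1)$. On this compact box, define the weights
\[
b'_e=\theta\zeta_ea_ia_{\bi}\quad(e=\{i,\bi\}),\qquad b'_f=\theta\zeta_fa_f,
\]
and the trial function
\[
\Phi=\sum_{\text{nodes}}\Psi(a)+\frac12\sum_f\log(1+\zeta_f^2)+\mathcal M\ \ge0 .
\]
When all variables take their largest values, $b'_e=\theta z_eb_e$ and $b'_f=\theta b_f$, and \eqref{top} gives $\Phi=\log\XB+\mathcal M(z)$. In particular $b'\le\theta$ on the whole box.

We show that $\log\Xi(b')\le\Phi$ on the box. The proposition then follows by letting $\theta\uparrow1$ and using the last inequality of \eqref{odds}.

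Consider a point where $\log\Xi(b')-\Phi$ is maximal. Below, $p_i$, $\sigma_{ij}$ and $\omega$ refer to the measure $\nu$ with weights $b'$ at this point. Let $\bar p$ be the maximum of $p_i$ over all legs. By \eqref{odds}, $\bar p<1/2$. If $\bar p=0$, then $\Xi(b')=1$ and the maximum is non-positive, as required. We suppose that $\bar p>0$ and derive a contradiction.

\medskip\noindent\emph{Step 1: lower bounds on the occupation probabilities.}
The derivative of $\log\Xi$ with respect to the logarithm of a weight is the corresponding occupation probability. At the maximum, lowering any variables decreases $\log\Xi$ at least as much as $\Phi$. Lowering $\zeta_f$ gives $p_f\ge\zeta_f^2/(1+\zeta_f^2)$, and lowering $\zeta_e$ gives $p_e\ge\partial_e\mathcal M$. With \eqref{margin}, we obtain
\begin{equation}\label{KKT}
\zeta_f^2(1-p_f)\le p_f\quad\text{for all }f,\qquad\ell_e+\lambda_e\le\bar p/K\quad\text{for all }e .
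\end{equation}

Next, at every node, some maximizer $\mu$ in \eqref{Psi} satisfies $p_i(\mu)\le p_i$ for all three legs. To see this, take $d\in\mathbb R_+^3$, and let $\mu^\epsilon$ be a maximizer for the variables $a_ie^{-\epsilon d_i}$. Then
\[
\epsilon\sum_id_ip_i(\mu^\epsilon)\le\Psi(a)-\Psi(ae^{-\epsilon d})\le\epsilon\sum_id_ip_i+o(\epsilon).
\]
Any limit point $\mu$ of $\mu^\epsilon$ is a maximizer for $a$, and satisfies $\sum_id_ip_i(\mu)\le\sum_id_ip_i$. By Lemma \ref{lem:concave}, the vectors $(p_i(\mu))_i$ of the maximizers form a compact convex set. If this set missed $(p_i)_i-\mathbb R^3_+$, some $d\in\mathbb R_+^3$ would separate the two strictly, which we have just excluded.

\medskip\noindent\emph{Step 2: upper bounds on the routes.}
Choose such a maximizer at each node. By \eqref{mono}, applied with $\mu'$ the pair probabilities under $\nu$, and by Lemma \ref{lem:tilt},
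\[
a_ia_j\sigma_{ij}\le a_ia_j\sigma_{ij}(\mu)\le\sqrt{\hat P_{ij}\hat P_{ji}} .
\]
Multiplying along a route $\gamma$ from $i$ to $j$ with $L$ passages gives
\begin{equation}\label{dom}
a_ia_j\,\omega(\gamma)\le\theta^{L-1}\zeta(\gamma)\sqrt{\hat P(\gamma)\hat P(\bar\gamma)} .
\end{equation}
The right-hand side is summable over all routes, because $\hat P$ is substochastic and $\theta<1$. If $L\ge3$, then $\omega(\gamma)$ is at most a constant times the left-hand side of \eqref{dom} for the route with its first and last passages removed. So $\omega$ is summable, and Lemma \ref{lem:route} applies.

We shall use the following property of a substochastic array. If a set of routes all start from the same leg, and none is a proper initial segment of another, then their total weight is at most $1$.

\medskip\noindent\emph{Step 3: the field legs are unused.}
By Lemma \ref{lem:route}(a), \eqref{KKT} and \eqref{dom},
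\[
p_f\le\theta^2\sum_{f'}\sum_{\gamma:f\to f'}\sqrt{p_f\hat P(\gamma)\;p_{f'}\hat P(\bar\gamma)}
\le\frac{\theta^2}2\sum_{f'}\sum_{\gamma:f\to f'}\big(p_f\hat P(\gamma)+p_{f'}\hat P(\bar\gamma)\big).
\]
A route that ends at a field leg cannot be extended. Summing over $f$ therefore gives $\sum_fp_f\le\theta^2\sum_fp_f$. So all $p_f$ vanish.

\medskip\noindent\emph{Step 4: the most occupied edge.}
By Step 3, there is an edge $e=\{i,\bi\}$ with $p_e=\bar p$. Let $j,j'\in\{i,\bi\}$, and consider the routes from $j$ to $j'$ that do not cross $e$. None of them extends another, and the same holds for their reversals. So, by Cauchy--Schwarz, $\sum_\gamma\sqrt{Q(\gamma)Q(\bar\gamma)}\le1$ over these routes. Using \eqref{dom}, Lemma \ref{lem:tilt}, $\zeta(\gamma)\le1$ and H\"older's inequality,
\[
a_ja_{j'}\,\Omega(j,j')\le\sum_\gamma\big(\zeta(\gamma)c(\gamma)\big)^{1-\eta}\Big(\sqrt{Q(\gamma)Q(\bar\gamma)}\Big)^{\eta}\le\W(j,j')^{1-\eta}.
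\]
Insert this in Lemma \ref{lem:route}(b), and note that $(b'_e)^2\le b'_e\le\zeta_e^{1-\eta}a_ia_{\bi}$. With \eqref{KKT} and \eqref{eta}, we find
\[
\frac{\bar p}{1-\bar p}\le\ell_e^{1-\eta}+\lambda_e^{1-\eta}\le2^\eta(\ell_e+\lambda_e)^{1-\eta}\le2^\eta\Big(\frac{\bar p}K\Big)^{1-\eta}\le\bar p .
\]
This is impossible for $\bar p>0$.
\end{proof}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:univ}}

For Theorem \ref{th:univ}, take $\mathcal M=K(M_\zeta+\sum_e\lambda_e)$ in Proposition \ref{prop:comp}. Each $\lambda_e$ is $\zeta_e$ times a non-decreasing function of $\zeta$. With \eqref{deriv}, this gives $\partial_e\mathcal M\ge K(\ell_e+\lambda_e)$, so \eqref{margin} holds.

For the second term of the minimum in Theorem \ref{th:main}, take $\mathcal M=3K\varrho^2M_\zeta$. Then $\max_e\partial_e\mathcal M=3K\varrho^2\ell_{\max}$, and \eqref{margin} follows from Lemma \ref{lem:lolli}. The last statement of the theorem uses Proposition \ref{prop:adm} and $3^9/2<10^4$.

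For the first term we need the classical fact that the Bethe approximation overestimates magnetizations \cite{Krinsky}, in integrated form. A version for covering graphs is \cite[Theorem D]{Watanabe}. We include a proof.

\begin{lemma}\label{lem:field}
The ratio $\Z/\ZB$ with fields $h\ge0$ is at most its value in zero field.
\end{lemma}

\begin{proof}
We claim that $\langle s_v\rangle_{G'}\le b_v\oplus\bigoplus_{u:(uv)\in G'}x_{u\to v}$ for every spanning subgraph $G'$ of $G$, where the messages are those of $G$. This is an equality if $v$ is isolated in $G'$. Otherwise take an edge $(uv)$ of $G'$, and denote its deletion by a prime. By Griffiths' inequality,
\[
\langle s_v\rangle_{G'}=\frac{\langle s_v\rangle'+b_{uv}\langle s_u\rangle'}{1+b_{uv}\langle s_us_v\rangle'}\le\langle s_v\rangle'\oplus b_{uv}\langle s_u\rangle' .
\]
Induction on the number of edges gives $\langle s_u\rangle'\le y_{u\to v}$, and proves the claim. In particular $\langle s_v\rangle\le m_v$.

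Now consider the fields $th$ for $t\in[0,1]$. The function $\log\ZB$ is the maximum of the Bethe functional, which is affine in $t$. So it is convex in $t$, and $\sum_vh_vm_v$ is a subgradient. Hence $\log(\Z/\ZB)$ is absolutely continuous, with derivative $\sum_vh_v(\langle s_v\rangle-m_v)\le0$ almost everywhere.
\end{proof}

In zero field, $\XB\ge1$, by comparison with the trivial fixed point. So the lemma gives $\Z/\ZB\le\Xi_0(b)$, where $\Xi_0$ denotes $\Xi$ with all field weights set to zero. Keeping the messages of the original model, let
\[
b^0_e=\frac{b_e}{\sqrt{(1+w_i)(1+w_{\bi})}}\qquad(e=\{i,\bi\}).
\]
Along a closed non-backtracking walk with passages $(i_l,j_l)$, equation \eqref{Nv} gives $\prod_l(1+w_{i_l})=\prod_l(1+w_{j_l})$. So $\Sec_z$ gives every closed walk the same weight as the ordinary non-backtracking operator with weights $z_eb_e^0$, and the two operators have the same characteristic polynomial. By \eqref{SKZ}, which extends to weights in $[0,1]$ by continuity, $\log\Xi_0(zb^0)\le M_z$. Finally, by \eqref{odds},
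\[
\log\Xi_0(b)-\log\Xi_0(zb^0)\le\sum_e(b_e-z_eb_e^0)\le\Delta+\sum_e(1-z_e)b_e .
\]
This completes the proof of Theorem \ref{th:main}. \qed

\subsection{Proof of Corollary \ref{cor}}

The lower bound is from \cite{Ruozzi}. For the upper bound, Lemma \ref{lem:field} allows us to take $h=0$. Let $b=\tanh J$.

Suppose first that $b>1/2$. All messages on the edges of $G$ equal the positive solution of $x=2bx/(1+x^2)$. So $\varrho=1$ and $b/(1+x^2)=1/2$. Take $z_e=z=1-1/n$ on the edges of $G$, and $z_e=1$ on the new edges. A closed walk that uses $L$ edges of $G$ then has weight $u^L$, where $u=z/2$. The unweighted non-backtracking matrix $\B_0$ of $G$ has spectral radius $2$, so this damping is admissible, and $\det(\I-\Sec_z)=\det(\I-u\B_0)$.

Let $0=\alpha_1<\alpha_2\le\dots\le\alpha_n$ be the Laplacian eigenvalues of $G$. The Ihara--Bass formula \cite{Bass} reads
\[
\det(\I-u\B_0)=(1-u^2)^{n/2}\,u^n\prod_{l=1}^n(\alpha_l+\epsilon),\qquad\epsilon=\frac1u+2u-3=\frac{(1-z)(2-z)}z\ge\frac1n .
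\]
By the matrix-tree theorem, $\prod_{l\ge2}\alpha_l=nT(G)$. Also $1-u^2\ge3/4$ and $z^n\ge1/4$. Hence
\[
1\ge\det(\I-\Sec_z)\ge\frac14\Big(\frac{\sqrt3}4\Big)^nT(G).
\]
Since $G$ has $3n/2$ edges, $\sum_e(1-z_e)b_e\le3/2$, and Theorem \ref{th:main} gives the result.

If $b\le1/2$, then $\XB(b)=1$, and $\Xi(b)\le\Xi(b')$ for every $b'>1/2$. As $b'\downarrow1/2$, the messages tend to $0$ and $\XB(b')\to1$. So the same bound holds. \qed

\end{document}
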